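# Gaussian maximum likelihood for transformed Gaussian processes without minimal separation: robustness under finite smoothness, breakdown for the squared exponential covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian maximum likelihood is known to be consistent and asymptotically normal for a transformed Gaussian process $Y=T(Z)$ observed at locations that stay a fixed distance apart. We remove this separation assumption, for a centered $Y$ and a well-specified covariance model, and find two opposite behaviors.

First, let $Z$ have a spectral density of Matérn type, and let $T$ be smooth with derivatives of at most exponential growth. We prove moment bounds for quadratic forms at arbitrary locations, and a central limit theorem under a Lindeberg condition on the design. These give error bounds for maximum likelihood and, under identifiability conditions, asymptotic normality with an explicit effective sample size. For a Matérn process and a non-affine $T$, the variance estimator is consistent if and only if the largest fraction of locations in a unit cube vanishes.

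Second, let $Z$ have the squared exponential covariance, let $T$ be entire of regular order in $(0,2)$, and observe $Y$ at $n$ grid points in a polynomially growing domain. Robustness then ends at a mesh of about $1/\log n$, and we compute the wrong limit. For a lognormal process and mesh $(\log n)^{-a}$, the range estimator with unconstrained variance is consistent if $a\le1$, and converges to $\sqrt{2-1/a}$ times the true range if $a>1$.

## 1. Introduction

The covariance parameters of a random field are usually estimated by maximizing a Gaussian likelihood, whether or not the data are Gaussian. The justification is that the expected criterion depends on the first two moments only. One then hopes that the criterion is close to its expectation on a large domain.

For Gaussian fields, maximum likelihood has been studied under increasing-domain asymptotics [1, 14] and under fixed-domain asymptotics [16, 17, 20]. Many data sets fit neither framework, since they cover a large region and also contain clusters or densely sampled areas.

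For non-Gaussian fields, Bachoc, Betancourt, Furrer and Klein [2] proved that Gaussian maximum likelihood and cross validation are consistent and asymptotically normal at rate $n^{1/2}$ when the field is a regular transformation of a Gaussian process. They interpret this as robustness to non-Gaussianity. Their proofs need a minimal distance between locations, which keeps the covariance matrices well conditioned and makes the entries of their inverses decay.

Less is known when the locations can be close. On a fixed domain, Chan and Wood [5] studied increment-based estimators for transformed Gaussian fields, and Bevilacqua and Araya [3] studied the optimality of kriging for such fields. Korte-Stapff, Karvonen and Moulines [13] proved consistency of the Gaussian likelihood estimator of smoothness for certain non-Gaussian series on closed manifolds, under quasi-uniform sampling. For deterministic functions, Gaussian likelihood estimators are known to respond to the regularity of the observed function [11, 12, 19]. A different limit to robustness, in which long memory changes the rate and limit law of Whittle's estimator, was found in [9].

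In this paper we ask whether the robustness found in [2] survives without separation. The answer depends on the smoothness of the latent process.

For spectral densities of Matérn type, it survives with a smaller sample size. If $n_v$ is the number of locations in the unit cube at $v\in\mathbb Z^d$, the role of $n$ is played by $n^2/\sum_vn_v^2$. Our inequality for quadratic forms (Theorem 1) holds for every finite set of locations and assumes no decay of matrix entries. It gives a necessary and sufficient condition for consistency of the variance estimator (Theorem 3), an error bound for general models that allows unknown smoothness (Theorem 5), and asymptotic normality under further conditions (Theorem 6).

For the squared exponential covariance, robustness fails almost as soon as separation is dropped. It fails on a regular grid, on a growing domain, with a correct covariance model, and for a transformation as simple as the exponential. Below a logarithmic mesh, the unbiased estimator of the variance tends to zero (Theorem 4). The estimator of the range tends to an explicit wrong constant, determined by the mesh and by the order of $T$ as an entire function (Theorem 7). We know of no earlier result of this kind.

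Informally, the spectrum of $Y$ at a high frequency $\xi$ is produced by events of probability about $e^{-|\xi|}$. A sample of size $n$ contains such events only for $|\xi|$ up to about $\log n$. At higher frequencies the realization is smoother than its covariance indicates, and the likelihood fits the realization. The idea that rare events in the complex domain govern high frequencies is familiar from turbulence [7]. Our proofs also use Chatterjee's second-order Poincaré inequality [6], the Remez inequality [4], and the mixture argument of minimax testing [10].

Section 2 gives the conditions on $Z$ and $T$. Section 3 states the two main technical results. Section 4 treats a single variance parameter and Section 5 general covariance parameters. Section 6 works out the lognormal example. The proofs are in the appendix.

## 2. General properties of transformed Gaussian processes

The constants $c>0$ and $C<\infty$ may change from line to line. They do not depend on $n$, on the locations or on the covariance parameters. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. The metric $d_w$ is the bounded Lipschitz metric between probability distributions.

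A covariance $k$ on $\mathbb R^d$ has spectral density $f$ if $k(x)=\int e^{i\xi\cdot x}f(\xi)d\xi$. We put $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)dx$, and the Sobolev space $H^t$ has norm
$$\|u\|_t^2=\int|\hat u(\xi)|^2(1+|\xi|^2)^td\xi .$$
A *discrete measure* is a finite sum $\beta=\sum\beta_i\delta_{x_i}$ with real weights. We write $\langle\beta,u\rangle=\sum\beta_iu(x_i)$ and $u\beta=\sum u(x_i)\beta_i\delta_{x_i}$.

The latent process $Z$ consists of $r$ independent copies of a centered stationary Gaussian process on $\mathbb R^d$, with unit variance, covariance $k_Z$ and spectral density $f_Z$. We observe $Y=T(Z)$, where $T:\mathbb R^r\to\mathbb R$. As in [2], where $r=1$, we assume that $Y$ has mean zero.

Expand $T=\sum_mc_mP_m$ in orthonormal Hermite polynomials, and let $|m|$ be the degree of $P_m$. By Mehler's formula, the covariance of $Y$ is
$$k_Y=G(k_Z),\qquad G(t)=\sum_{|m|\ge1}c_m^2t^{|m|}.$$

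The first two conditions describe the case of finite smoothness.

**Condition 1.** For some $\alpha>d/2$, we have $c\le f_Z(\xi)(1+|\xi|^2)^{\alpha}\le C$ for all $\xi$.

**Condition 2.** The function $T$ is non-constant and infinitely differentiable. It and each of its partial derivatives are bounded by $Ce^{C|z|}$, with $C$ depending on the derivative.

The Matérn correlation $k_{\rho,\nu}$, with spectral density proportional to $(1+\rho^2|\xi|^2)^{-\nu-d/2}$, satisfies Condition 1. Monotonicity of $T$ is not needed. Under these conditions, every linear combination of values of $Y$ has comparable moments, however close the locations are.

**Lemma 1.** Under Conditions 1 and 2, for every $q\ge2$ and every discrete measure $\beta$,
$$c\|\beta\|_{-\alpha}\le\|\langle\beta,Y\rangle\|_{L^2}\le\|\langle\beta,Y\rangle\|_{L^q}\le C_q\|\beta\|_{-\alpha}.$$

The next condition describes the analytic case. The true range is the unit of length.

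**Condition 3.** We have $r=1$ and $k_Z(x)=e^{-|x|^2/2}$. For some $0<\kappa<\infty$,
$$\limsup_{m\to\infty}\frac{\log c_m^2}{m\log m}=-\kappa ,$$
and this value is the limit along an increasing sequence $(m_j)$ with $m_{j+1}/m_j\to1$.

Such a $T$ is entire of order $2/(1+\kappa)\in(0,2)$, and this is what we mean by regular order. The lognormal transformation $T(z)=e^{\tau z}-e^{\tau^2/2}$, with $\tau>0$, has $c_m^2=e^{\tau^2}\tau^{2m}/m!$ and $\kappa=1$. The function $\sinh(\tau z)$ also has $\kappa=1$.

**Lemma 2.** Under Condition 3, the spectral density of $Y$ is a decreasing function of $|\xi|$, and $\log f_Y(\xi)\sim-|\xi|\sqrt{2\kappa\log|\xi|}$ as $|\xi|\to\infty$.

## 3. Two main technical results

### 3.1 Framework

For each $n$, the locations $s_1,\dots,s_n\in\mathbb R^d$ are distinct and may depend on $n$. Let $y=(Y(s_i))_{i\le n}$, with covariance matrix $R$. Let $n_v$ be the number of locations in $v+[0,1)^d$ for $v\in\mathbb Z^d$, and put
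$$n_*=\max_vn_v,\qquad n_{\rm eff}=\frac{n^2}{\sum_vn_v^2}.$$
Since $n_*^2\le\sum n_v^2\le nn_*$, we have $n_{\rm eff}\to\infty$ if and only if $n_*/n\to0$. Under the separation condition of [2], $n_*$ is bounded and $n_{\rm eff}\asymp n$. Our central limit theorems use the Lindeberg condition
$$n_*^2\Big/\sum_vn_v^2\to0. \tag{1}$$

In the analytic case we work on grids.

**Condition 4.** The locations are $h\{1,\dots,N\}^d$, with $n=N^d$. The inverse mesh $\Omega=1/h$ tends to infinity, and the side length $Nh$ is at least $\Omega^{c}$ for some $c>0$. The following limit exists:
$$b=\lim_{n\to\infty}\min\Big(1,\frac{\log\log n}{\log\Omega}\Big).$$

The mesh $(\log n)^{-a}$, with $a>0$, gives $b=\min(1,1/a)$. The mesh $n^{-\gamma}$, with $0<\gamma<1/d$, gives $b=0$.

### 3.2 Quadratic forms at arbitrary locations

**Theorem 1.** Assume Conditions 1 and 2. Let $A$ be a symmetric $n\times n$ matrix, let $B=R^{1/2}AR^{1/2}$ and let $V=y^\top Ay$.

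(i) For every $q\ge2$ and every set of locations,
$$\|V-\mathbb EV\|_{L^q}\le C_q\min\Big(\sqrt{n_*}\,\|B\|_F,\ \frac n{\sqrt{n_{\rm eff}}}\|B\|_{op}\Big).$$

(ii) Suppose that $\|B\|_{op}$ is bounded and that (1) holds. Then $\bar V=\sqrt{n_{\rm eff}}(V-\mathbb EV)/n$ has bounded variance, and
$$d_w\big(\mathrm{Law}(\bar V),\mathcal N[0,\operatorname{Var}\bar V]\big)\to0 .$$

### 3.3 The likelihood of an analytic process

Under Conditions 3 and 4, let $R_\rho=(k_Y((s_i-s_j)/\rho))_{i,j}$, so that $R_1=R$. Put
$$Q(\rho)=\frac1ny^\top R_\rho^{-1}y,\qquad S=\Omega\sqrt{2\kappa\log\Omega},\qquad\rho_*=\sqrt{1+\frac{1-b}\kappa}.$$
Let $\mu_d\in(0,\pi\sqrt d)$ be the mean of $|u|$ over $[-\pi,\pi]^d$.

**Theorem 2.** Under Conditions 3 and 4, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$\frac1n\log\det R_\rho=-\mu_d\,\rho\,S+o(S),\qquad\log Q(\rho)=\pi\sqrt d\,(\rho-\rho_*)_+\,S+o_p(S).$$

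The second function changes slope at $\rho_*$, which exceeds the true range whenever $b<1$.

## 4. Estimation of a single variance parameter

Consider the model $\{\sigma^2k_Y;\sigma^2>0\}$, in which the true value is $1$. The Gaussian maximum likelihood estimator is $\hat\sigma^2=y^\top R^{-1}y/n$. It is unbiased for every $T$ and every design.

**Theorem 3.** Assume Conditions 1 and 2.

(i) We have $\operatorname{Var}\hat\sigma^2\le C/n_{\rm eff}$. Under (1), the $d_w$ distance between the law of $\sqrt{n_{\rm eff}}(\hat\sigma^2-1)$ and $\mathcal N[0,n_{\rm eff}\operatorname{Var}\hat\sigma^2]$ tends to zero.

(ii) For the lognormal transformation, $\operatorname{Var}\hat\sigma^2\ge c/n_{\rm eff}$ on every design.

(iii) Suppose that $|\xi|^{2\alpha}f_Z(\xi)$ has a limit at infinity and that $|\nabla T|$ is not constant. Then $\hat\sigma^2$ is consistent if and only if $n_*/n\to0$.

For $r=1$, the assumption on $T$ in (iii) says that $T$ is not affine. For Gaussian data, in contrast, $\operatorname{Var}\hat\sigma^2=2/n$ on every design.

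The grids of Condition 4 satisfy $n_*/n\to0$. In the analytic case this is no longer enough.

**Theorem 4.** Assume Conditions 3 and 4.

(i) If $\Omega\sqrt{\log\Omega}=o(\log n)$, then $\hat\sigma^2\to1$ in probability.

(ii) If $b<1$, then $\hat\sigma^2\to0$ in probability.

## 5. General covariance

### 5.1 Finite smoothness

Let $\{k_\theta;\theta\in\Theta\}$ be a covariance model with matrices $R_\theta$. The estimator $\hat\theta$ minimizes
$$L_\theta=\frac1n\big(\log\det R_\theta+y^\top R_\theta^{-1}y\big).$$

**Condition 5.** The set $\Theta\subset\mathbb R^p$ is compact and convex, and $k_Y=k_{\theta_0}$ for some $\theta_0\in\Theta$. The matrices $R_\theta$ are positive definite and continuously differentiable in $\theta$. For all $\theta$ and $j$,
$$\|R_\theta^{-1/2}(\partial_jR_\theta)R_\theta^{-1/2}\|_{op}\le\Lambda_n,\qquad\text{where }1\le\Lambda_n=n^{o(1)}.$$

**Lemma 3.** Let $T$ satisfy Condition 2, and let $k_\theta=\sigma^2G(k_{\rho,\nu})$, with $\theta=(\sigma^2,\rho,\nu)$ in a compact box of $(0,\infty)^3$. The bound of Condition 5 holds if the minimal distance between locations is at least $\exp(-n^{o(1)})$. If $\nu$ is fixed, it holds on every design with $\Lambda_n$ bounded, also for the derivatives of orders two and three.

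We measure the error by $\Delta_n(\theta)=\sum_{i=1}^n\log^2\lambda_i$, where the $\lambda_i$ are the eigenvalues of $R_{\theta_0}^{-1}R_\theta$. The next theorem needs no identifiability assumption.

**Theorem 5.** Under Conditions 1, 2 and 5, $\Delta_n(\hat\theta)=O_p(n^\varepsilon n_*)$ for every $\varepsilon>0$.

Consistency follows when a large enough separated subset satisfies the identifiability condition of [2].

**Corollary 1.** Assume Conditions 1, 2 and 5. Suppose that for some $\delta>0$ there are $n'\ge n^\delta n_*$ locations at mutual distances at least $1$. Suppose that their covariance matrices $R'_\theta$ have uniformly bounded operator norms and satisfy, for every $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{|\theta-\theta_0|\ge\varepsilon}\frac1{n'}\|R'_\theta-R'_{\theta_0}\|_F^2>0.$$
Then $\hat\theta\to\theta_0$ in probability.

For asymptotic normality, let $M$ be the matrix with entries $n^{-1}\operatorname{tr}(R^{-1}\partial_iR_{\theta_0}R^{-1}\partial_jR_{\theta_0})$, and let $\Sigma=n_{\rm eff}\operatorname{Cov}(\nabla L_{\theta_0})$.

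**Condition 6.** The point $\theta_0$ is interior to $\Theta$. The matrices $R_\theta$ are three times continuously differentiable, and the bound of Condition 5 holds with $\Lambda_n$ bounded for all derivatives up to order three. For large $n$, the smallest eigenvalue of $M$ is bounded away from zero, and so is $\inf_{|\theta-\theta_0|\ge\varepsilon}\Delta_n(\theta)/n$ for each $\varepsilon>0$.

**Theorem 6.** Assume Conditions 1, 2, 5 and 6. If $n_*/n\to0$, then $\hat\theta-\theta_0=O_p(n_{\rm eff}^{-1/2})$. Under (1),
$$d_w\Big(\mathrm{Law}\big(\sqrt{n_{\rm eff}}(\hat\theta-\theta_0)\big),\ \mathcal N[0,M^{-1}\Sigma M^{-1}]\Big)\to0 ,$$
and $M^{-1}\Sigma M^{-1}$ is bounded.

### 5.2 The squared exponential covariance

Consider the well-specified model $\sigma^2k_Y(\cdot/\rho)$, whose true parameter is $(1,1)$. Let $\hat\rho$ be the range obtained by maximizing the Gaussian likelihood over $\sigma^2\in(0,\infty)$ and $\rho\in[\rho_-,\rho_+]$, where $0<\rho_-<1<\rho_+<\infty$.

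**Theorem 7.** Under Conditions 3 and 4,
$$\hat\rho\ \overset p\longrightarrow\ \min\Big(\rho_+,\ \sqrt{1+\frac{1-b}\kappa}\ \Big).$$
In particular, $\hat\rho$ is consistent if and only if $1/h\le(\log n)^{1+o(1)}$.

## 6. Illustration

Take the lognormal process $Y=e^{\tau Z}-e^{\tau^2/2}$ on a grid of $n$ points. For both a Matérn and a squared exponential $Z$, the pair $(Z,T)$ satisfies the conditions of [2]. The table gives the limits as the mesh shrinks. In the last two columns, the true value is $1$.

| Mesh | Matérn: $(\sigma^2,\rho,\nu)$ in a compact box | Squared exponential: variance, range known | Squared exponential: range, variance free |
|---|---|---|---|
| $(\log n)^{-a}$, $0<a<1$ | consistent | $1$ | $1$ |
| $(\log n)^{-a}$, $a>1$ | consistent | $0$ | $\sqrt{2-1/a}$ |
| $n^{-\gamma}$, $0<\gamma<\frac1{2d}$ | consistent | $0$ | $\sqrt2$ |

The last two columns come from Theorems 4 and 7. For the Matérn column, apply Lemma 3 and Corollary 1 to the subgrid of spacing $h\lceil1/h\rceil$, which has $n'/n_*\asymp nh^{2d}$. Lag zero identifies $\sigma^2$. The behavior $Cj^{\nu-1/2}e^{-j/\rho}$ of the Matérn correlation at large lags $j$ identifies $(\rho,\nu)$. Compactness makes this identification uniform.

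Even in the Matérn case, Gaussian standard errors are misleading on these grids. By Theorem 3, $\hat\sigma^2$ is asymptotically normal with standard deviation of order $(nh^d)^{-1/2}$. The usual confidence interval has length of order $n^{-1/2}$, so its coverage tends to zero.

## 7. Conclusion

Under finite smoothness, the separation condition of [2] can be replaced by conditions on the number of locations per unit cube. For the squared exponential covariance and the transformations of Condition 3, it can be relaxed by a logarithm and no more. A correct covariance model and a growing domain therefore do not suffice to justify Gaussian maximum likelihood.

We have not treated cross validation or an unknown mean. We do not claim that the condition $n'\ge n^\delta n_*$ of Corollary 1 is sharp, and Theorem 6 covers only parameters whose Gaussian information is of order $n$. Theorems 4 and 7 are restricted to regular grids, and do not cover polynomial or non-entire transformations.

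## Appendix A. Proofs

### A.1 Technical results

**Sobolev spaces.** Fix $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates $\chi_v$ sum to one. Fix a nonnegative $\tilde\chi\in C_c^\infty$ equal to one on $[-1,1]^d$, with translates $\tilde\chi_v$. For real $t$, the localization principle [18, §2.4.7] gives
$$\|u\|_t^2\asymp\sum_v\|\chi_vu\|_t^2,\qquad\sum_v\|\tilde\chi_vu\|_t^2\le C\|u\|_t^2. \tag{2}$$
For $t>d/2$, the space $H^t$ is an algebra, so by duality
$$\|uu'\|_t\le C\|u\|_t\|u'\|_t,\qquad\|u\beta\|_{-t}\le C\|u\|_t\|\beta\|_{-t}. \tag{3}$$
If the atoms of $\beta$ are at mutual distances at least $\delta\le1$, testing against a sum of disjoint bumps gives
$$\|\beta\|_{-\alpha}^2\ge c\,\delta^{2\alpha-d}\sum\beta_i^2. \tag{4}$$

**Gaussian inequalities.** Let $\Phi$ be a smooth function of a standard Gaussian vector, such that $\Phi$ and its first two derivatives have finite moments of all orders. Projection on the first chaos and Pisier's inequality [15] give
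$$|\mathbb E\nabla\Phi|^2\le\operatorname{Var}\Phi,\qquad\|\Phi-\mathbb E\Phi\|_{L^q}\le C_q\big\||\nabla\Phi|\big\|_{L^q}. \tag{5}$$
By [6, Theorem 2.2], the total variation distance from $\Phi$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,\big\||\nabla\Phi|\big\|_{L^4}\,\big\|\|\nabla^2\Phi\|_{op}\big\|_{L^4}\big/\operatorname{Var}\Phi. \tag{6}$$
For functions of finitely many values of $Z$, these derivatives are taken in the Cameron–Martin space, with norm $\|g\|_Z^2=(2\pi)^{-2d}\int|\hat g|^2/f_Z$. Under Condition 1, this norm is equivalent to $\|g\|_\alpha$.

**Remez inequality** [4]. If $\Pi$ is a nonzero polynomial of degree at most $k$ in two real variables, the subset of the unit disc on which $|\Pi|\le\delta\sup_{\rm disc}|\Pi|$ has area at most $C\delta^{1/k}$.

**Lemma 4.** Under Condition 1, $f_Z^{*m}\le Cm^{2\alpha+1}f_Z$ for all $m\ge1$, and $\inf f_Z^{*m}/f_Z>0$ for each $m$. If $|\xi|^{2\alpha}f_Z(\xi)$ has a limit at infinity, then $f_Z^{*m}/f_Z\to m$ at infinity.

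*Proof.* Let $\xi_1,\dots,\xi_{m-1}$ be independent with density $f_Z$ and sum $\bar\xi$. Singling out the largest of the $m$ summands gives
$$f_Z^{*m}(\xi)=m\,\mathbb E\big[f_Z(\xi-\bar\xi)\mathbf 1\{|\xi-\bar\xi|\ge\max_i|\xi_i|\}\big].$$
On this event, $|\xi-\bar\xi|\ge|\xi|/m$. This gives the upper bound, and the limit by dominated convergence. For the lower bound, restrict $\mathbb Ef_Z(\xi-\bar\xi)$ to $|\bar\xi|\le1$. ∎

Under Condition 3, put $\omega=(1+\kappa)/2$ and $t_m(z)=T^{(m)}(z)/m!$. Let $W$ be a standard normal variable.

**Lemma 5.** Under Condition 3, $T$ extends to an entire function, and
$$\log\max_{|z|\le x}|T(z)|\le x^{1/\omega+o(1)}\quad(x\to\infty),\qquad\sup_{|z|\le\sqrt m}|t_m(z)|\le m^{-\omega m+o(m)}.$$

*Proof.* We have $|P_m(z)|=|\mathbb E(z+iW)^m|/\sqrt{m!}\le C^m(1+|z|^mm^{-m/2})$. Hence $|T(z)|\le C+\sum_mm^{-\omega m+o(m)}|z|^m$, which gives the first bound. The second follows from Cauchy's estimate on a circle of radius $m^{\omega-\varepsilon}$, for arbitrarily small $\varepsilon>0$. ∎

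In the rest of this subsection, Conditions 3 and 4 hold. Put $\ell=\log\Omega$ and $K=\lceil\Omega\ell\rceil$, so that $\Omega=o(S)$ and $S=o(K)$. For $j\in\{-K,\dots,K\}^d$, define binomial weights and filtered observations by
$$w_j=\prod_{l=1}^d4^{-K}\binom{2K}{K+j_l},\qquad X_s(u)=\sum_jw_je^{-iu\cdot j}Y(s+hj).$$
A site $s$ is *interior* to a grid if all the $s+hj$ belong to that grid. The frequency response of the weights is $\hat w(u)=\prod_l\cos^{2K}(u_l/2)$, which is at most $e^{-cK|u|^2}$ on $[-\pi,\pi]^d$. We write $\overline\varphi$ for the mean of a function $\varphi$ over the torus $[-\pi,\pi]^d$.

**Lemma 6.** Let $\tilde R$ be the Toeplitz matrix on the grid of an even symbol $F$. Suppose that $\log F=-S\varphi+o(S)$ uniformly, where $\varphi\ge0$ is Lipschitz on the torus. Then
$$\frac1n\log\det\tilde R=-S\overline\varphi+o(S),\qquad y^\top\tilde R^{-1}y\ge e^{S\varphi(u)-o(S)}\sum_{s\text{ interior}}|X_s(u)|^2 .$$
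Both statements are uniform in $u$ and over bounded families of Lipschitz functions $\varphi$.

*Proof.* Since $S=o(K)$,
$$\sup_{u'}\hat w(u'-u)^2F(u')\le e^{-S\varphi(u)+o(S)}. \tag{7}$$
Let $J_u$ be the matrix sending $y$ to $(X_s(u))_{s\text{ interior}}$. The left side of (7) bounds $\|J_u\tilde RJ_u^*\|_{op}$. This proves the second statement.

For a unit eigenvector $e$ of $\tilde R$, the eigenvalue is the mean of $F|\hat e|^2$. By Jensen's inequality, its logarithm is at least the mean of $|\hat e|^2\log F$. Summing over an orthonormal eigenbasis gives $\log\det\tilde R\ge n\,\overline{\log F}$.

For the upper bound, Fischer's inequality reduces the problem to a block with $N_0=K\lceil\ell\rceil=o(N)$ sites per side. Each leftover site contributes at most $\log\sup F\le o(S)$.

Let $\psi$ be the convolution of $w$ with the indicator of the interior sites of the block. It is supported in the block and equals one on a cube with $N_1=N_0-4K$ sites per side. Form the matrix $U$ with columns $(N_1^{-d/2}\psi(j)e^{-iu\cdot j})_j$, where $u$ runs over the $N_1^d$ Fourier frequencies of this cube. The columns are orthonormal on the cube, so $U^*U\ge I$.

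By interlacing and Hadamard's inequality, the product of the $N_1^d$ smallest eigenvalues of the block is at most the product of the diagonal entries of $U^*\tilde RU$. Each column is a combination of translates of one filter, so (7) bounds its diagonal entry by $(N_0/N_1)^de^{-S\varphi(u)+o(S)}$. The other eigenvalues are at most $e^{o(S)}$. Since $N_1\sim N_0$, a Riemann sum completes the proof. ∎

The next lemma shows that a realization has a definite amount of energy near the highest grid frequency $u_*=(\pi,\dots,\pi)$. Put
$$\kappa'=\kappa+1-b=\kappa\rho_*^2,\qquad\eta=\sqrt{2\kappa'\ell}\,\frac{u_*}{|u_*|}.$$
Choose $\bar m$ in the sequence of Condition 3 with $\bar m\sim|u_*|\Omega/|\eta|$. Then $\bar mh\eta\to u_*$, $\log\bar m\sim\ell$, and
$$S_*:=\kappa'\bar m\ell\sim\tfrac12\rho_*|u_*|S .$$

**Lemma 7.** Fix $\varepsilon\in(0,1)$ and a cubic subgrid with $N'=\min(N,\lceil e^\Omega\rceil)$ sites per side. With probability tending to one, there are a site $s$ interior to the subgrid and an integer $m\in[\bar m,(1+\varepsilon)\bar m]$ such that
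$$|X_s(mh\eta)|\ge e^{-(1+\varepsilon)S_*}.$$

*Proof.* *Step 1: a wave packet can be added to $Z$.* Let $D=N'h$ and $\lambda=(\log D)/\ell$. Condition 4 gives $D\ge\Omega^c$ and $\log(Nh)\asymp\log n$. Hence $\lambda=\Omega^{b+o(1)}$ and $e^\lambda=D^{o(1)}$. Let
$$g(x)=g_0\exp\big(i\eta\cdot x-|x|^2/(2\ell)\big),$$
with $g_0>0$ chosen so that $\|g\|_Z^2=\lambda$. A Gaussian integral gives $\|g\|_Z^2=g_0^2\,\ell^{O(1)}\exp(|\eta|^2\ell/(2\ell-1))$. Thus $g_0^2=\Omega^{b-\kappa'+o(1)}$ and
$$g_0\,\bar m^{-\omega}=\Omega^{-\kappa'+o(1)}. \tag{8}$$

For $t$ in the complex unit disc, let $g_{s,t}=\operatorname{Re}(t\,g(\cdot-s))$. The function $|\hat g_{0,t}|^2/f_Z$ is a combination of three translates of $e^{-(\ell-1/2)|\xi|^2}$. Taking its Fourier transform gives
$$|\langle g_{s,t},g_{s',t}\rangle_Z|\le\lambda e^{-|s-s'|^2/(4\ell)}.$$

Let $s$ and $s'$ be independent uniform interior sites, independent of $Z$. By the Cameron–Martin formula, the chi-square divergence of the law of $Z+g_{s,t}$ from that of $Z$ is
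$$\mathbb Ee^{\langle g_{s,t},g_{s',t}\rangle_Z}-1\le Ce^\lambda D^{-d/2}+\exp\big(\lambda e^{-D/(4\ell)}\big)-1\to0 .$$
Here we split according to whether $|s-s'|\le\sqrt D$. The bound is uniform in $t$.

It therefore suffices to prove the lemma for $Z+g_{s,t}$, with $t$ uniform on the disc, using the filter at the same site $s$. By stationarity we take $s=0$. We work on the event that $|Z(0)|\le\ell$ and $|\nabla Z|\le\ell$ on $[-2\ell,2\ell]^d$. Its probability tends to one, and the estimates below are uniform on it. Write $z=Z(0)$.

*Step 2: choice of $m$.* Fix $\gamma\in(1/2,\omega)$. Let $m\ge\bar m$ maximize $|t_j(z)|j^{\gamma(j-\bar m)}$ over $j\ge\bar m$. The maximum exists by Lemma 5, and $m$ does not depend on $t$. We have
$$\frac{c_{\bar m}}{\sqrt{\bar m!}}=\mathbb E\,t_{\bar m}(W)=\sum_{j\ge\bar m}\binom j{\bar m}t_j(z)\,\mathbb E(W-z)^{j-\bar m}.$$
The left side has modulus $\bar m^{-\omega\bar m+o(\bar m)}$. The $j$th term is at most $4^jj^{(j-\bar m)/2}|t_j(z)|$ in modulus. Since $\gamma>1/2$, summing a geometric series gives
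$$|t_m(z)|\,m^{\gamma(m-\bar m)}\ge\bar m^{-\omega\bar m-o(\bar m)}.$$
Comparison with the upper bound of Lemma 5 gives $(\omega-\gamma)(m-\bar m)\le o(m)$. Hence
$$m\sim\bar m,\qquad|t_m(z)|=m^{-\omega m+o(m)}. \tag{9}$$

Maximality also gives $|t_{m+k}(z)|\le m^{-\gamma k}|t_m(z)|$ for $k\ge0$. Expanding $t_m$ at $z$, we get for $|\delta|\le m^\gamma/2$
$$\Big|\frac{t_m(z+\delta)}{t_m(z)}-1\Big|\le(1-|\delta|m^{-\gamma})^{-m-1}-1\le e^{4m^{1-\gamma}|\delta|}-1. \tag{10}$$

*Step 3: anti-concentration.* For the field $Z+g_{0,t}$, the filter output is
$$X(t)=\sum_jw_je^{-imh\eta\cdot j}\sum_{k\ge0}t_k(Z(hj))\Big(\frac{t\,g(hj)+\bar t\,\overline{g(hj)}}2\Big)^k .$$
In the coefficient of the monomial $t^m$, the oscillating factors cancel exactly. This coefficient is
$$(g_0/2)^m\sum_jw_j\,e^{-mh^2|j|^2/(2\ell)}\,t_m(Z(hj)).$$

Under the probability weights $w_j$, the variable $|j|/\sqrt K$ is uniformly sub-Gaussian. Moreover $|Z(hj)-z|\le\ell h|j|\le C\ell^2$, and
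$$mh^2K/\ell\to0,\qquad m^{1-\gamma}\ell h\sqrt K=\Omega^{1/2-\gamma+o(1)}\to0 .$$
By (10), the sum over $j$ is therefore $(1+o(1))t_m(z)$. By (8) and (9), the coefficient has modulus $e^{-(1+o(1))S_*}$.

Let $\Pi(t)$ be the part of $X(t)$ with $k\le2m$. Lemma 5 and (8) give $|X-\Pi|\le e^{-(2-o(1))S_*}$ on the disc.

The $m$th angular Fourier coefficient of $\Pi$ is a polynomial of degree at most $2m$ in $|t|\in[0,1]$. Its coefficient of $|t|^m$ is the one just computed. The coefficients of such a polynomial are at most $C^m$ times its supremum. Since $m=o(S_*)$, we obtain $\sup_{\rm disc}|\Pi|\ge e^{-(1+o(1))S_*}$.

By the Remez inequality, the set of $t$ with $|X(t)|<e^{-(1+\varepsilon)S_*}$ has area at most
$$Ce^{-(\varepsilon-o(1))S_*/(2m)}=\Omega^{-\varepsilon\kappa'/2+o(1)}\to0 .\qquad∎$$

### A.2 Proofs of the main results

**Proof of Lemma 1.** The lower bound follows from $f_Y=\sum c_m^2f_Z^{*|m|}$ and Lemma 4.

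For the upper bound, write $Z=\sum_{j\ge0}Z_j$ with independent terms. The term $Z_0$ carries the frequencies $|\xi|\le1$, and $Z_j$ carries $2^{j-1}<|\xi|\le2^j$. Let $Z_{\le j}$ be the partial sums, and let $T_j(z)=\mathbb ET(z+Z(0)-Z_{\le j}(0))$. The $T_j$ satisfy the growth bounds of Condition 2 uniformly in $j$.

The variables $\langle\beta,T_j(Z_{\le j})\rangle$ form a centered martingale converging to $\langle\beta,Y\rangle$. Call its increments $I_j$. Burkholder's and Minkowski's inequalities give $\|\langle\beta,Y\rangle\|_{L^q}^2\le C\sum_j\|I_j\|_{L^q}^2$.

Fix an integer $\bar\alpha>\alpha$ and put
$$[\beta]_j^2=\int|\hat\beta(\xi)|^2(1+4^{-j}|\xi|^2)^{-\bar\alpha}d\xi .$$
Apply (5) to $Z_j$, conditionally on the earlier terms. With $F_{j,l}=\partial_lT_j(Z_{\le j})$, this gives
$$\|I_j\|_{L^q}\le C2^{-j\alpha}\sum_{l\le r}\big\|[F_{j,l}\beta]_j\big\|_{L^q}.$$

Dilate space by $2^j$. The norm $[\cdot]_j$ becomes a multiple of $\|\cdot\|_{-\bar\alpha}$, the measure $\beta$ becomes $\beta'$, and $F_{j,l}$ becomes $F=F_{j,l}(2^{-j}\cdot)$. All partial derivatives of $Z_{\le j}(2^{-j}\cdot)$ have variance at most one. Hence the moments of $\|\tilde\chi_vF\|_{\bar\alpha}$ are bounded uniformly in $j$ and $v$. By (2) and (3),
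$$\|F\beta'\|_{-\bar\alpha}^2\le C\sum_v\|\tilde\chi_vF\|_{\bar\alpha}^2\,\|\chi_v\beta'\|_{-\bar\alpha}^2 .$$
Minkowski's inequality in $L^{q/2}$ and (2) now give $\|[F_{j,l}\beta]_j\|_{L^q}\le C[\beta]_j$. We conclude because
$$\sum_{j\ge0}4^{-j\alpha}(1+4^{-j}|\xi|^2)^{-\bar\alpha}\le C(1+|\xi|^2)^{-\alpha}.\qquad∎$$

**Proof of Lemma 2.** We have $f_Y(\xi)=\sum_mc_m^2(2\pi m)^{-d/2}e^{-|\xi|^2/(2m)}$, which is radially decreasing. For the lower bound, keep one term with $m_j\sim|\xi|/\sqrt{2\kappa\log|\xi|}$.

For the upper bound, fix a small $\varepsilon>0$. The terms with $m\le|\xi|^{1-\varepsilon}$ sum to at most $C\exp(-|\xi|^{1+\varepsilon}/2)$. For the other terms and large $|\xi|$, we have $c_m^2\le e^{-m}\exp(-\kappa(1-\varepsilon)^2m\log|\xi|)$. It remains to use
$$\kappa(1-\varepsilon)^2m\log|\xi|+\frac{|\xi|^2}{2m}\ge(1-\varepsilon)|\xi|\sqrt{2\kappa\log|\xi|}.\qquad∎$$

**Proof of Theorem 1.** Let $U$ be any partial derivative of $T$. Apply Lemma 1 to the process $U(Z)Z'$, where $Z'$ is one more independent component. Given $Z$, the variable $\langle\beta,U(Z)Z'\rangle$ is Gaussian with variance comparable to $\|U(Z)\beta\|_{-\alpha}^2$. Thus, for deterministic $\beta$,
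$$\big\|\,\|U(Z)\beta\|_{-\alpha}\big\|_{L^q}\le C_q\|\beta\|_{-\alpha}. \tag{11}$$

Define $J:\mathbb R^n\to H^{-\alpha}$ by $Ja=\sum_i(R^{-1/2}a)_i\delta_{s_i}$. Its norm is bounded by Lemma 1. Put $\zeta=R^{-1/2}y$ and
$$\mu=\sum_i(Ay)_i\delta_{s_i}=JB\zeta .$$
Let $\bar n_v$ be the number of locations in the support of $\chi_v$. It is at most the sum of $2^d$ neighboring counts $n_u$.

The deterministic operator $\chi_vJB$ has rank at most $\bar n_v$. Its singular value decomposition gives
$$\chi_v\mu=\sum_{k\le\bar n_v}a_k\,(e_k^\top\zeta)\,\beta_k ,$$
with $a_k\ge0$, unit vectors $e_k$, and discrete measures $\beta_k$ of norm one in $H^{-\alpha}$. Since $e_k^\top\zeta=\langle Je_k,Y\rangle$, Lemma 1, (11) and the Cauchy–Schwarz inequality yield
$$\big\|\,\|U(Z)\chi_v\mu\|_{-\alpha}\big\|_{L^q}\le C_q\tau_v,\qquad\tau_v=\sum_ka_k. \tag{12}$$
We have $\tau_v\le C\bar n_v\|B\|_{op}$. Also, by (2),
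$$\sum_v\tau_v^2\le Cn_*\sum_v\|\chi_vJB\|_F^2\le Cn_*\|B\|_F^2 .$$

The derivative of $V$ in the direction $g=(g_1,\dots,g_r)$ is $2\sum_l\langle\partial_lT(Z)\mu,g_l\rangle$. By (2), (12) and Minkowski's inequality,
$$\big\||\nabla V|\big\|_{L^q}^2\le C_q\sum_v\tau_v^2 .$$
With (5), this proves (i).

For (ii), put $u_i=\nabla T(Z(s_i))\cdot g(s_i)$. Then
$$\nabla^2V[g,g]=2u^\top Au+2\sum_{l,l'}\langle\partial_{ll'}T(Z)\mu,\,g_lg_{l'}\rangle .$$
In the last sum, write $\mu=\sum_v\chi_v\mu$, and replace $g_lg_{l'}$ by $(\tilde\chi_vg_l)(\tilde\chi_vg_{l'})$ in the $v$th term. By (2) and (3), the sum is at most
$$C\|g\|_\alpha^2\max_{v,l,l'}\|\partial_{ll'}T(Z)\chi_v\mu\|_{-\alpha}$$
in absolute value.

For the first term, $|u^\top Au|\le Cu^\top R^{-1}u=C\sup_{|a|=1}\langle Ja,\nabla T(Z)\cdot g\rangle^2$. Let $(\beta_{v,k})_k$ be an $H^{-\alpha}$-orthonormal basis of the measures carried by the locations in the support of $\chi_v$. Put
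$$\Xi_v=\sum_{l,k}\|\partial_lT(Z)\beta_{v,k}\|_{-\alpha}^2 .$$
For every $\beta$ carried by the locations, (2) gives
$$\|\partial_lT(Z)\beta\|_{-\alpha}^2\le C\sum_v\Xi_v\|\chi_v\beta\|_{-\alpha}^2\le C\|\beta\|_{-\alpha}^2\max_v\Xi_v .$$
Hence $|u^\top Au|\le C\|g\|_\alpha^2\max_v\Xi_v$, and $\|\Xi_v\|_{L^4}\le C\bar n_v$ by (11).

Bounding the fourth power of each maximum by the sum of fourth powers, we get
$$\mathbb E\|\nabla^2V\|_{op}^4\le C\sum_v\bar n_v^4\le Cn_*^2\sum_vn_v^2 .$$
For $\bar V$, the bound (6) is thus at most $C(n_*^2/\sum n_v^2)^{1/4}/\operatorname{Var}\bar V$. This proves (ii) along subsequences on which $\operatorname{Var}\bar V$ has a positive limit. If the limit is zero, both laws converge to a point mass at zero. ∎

**Proof of Theorem 2.** Let $f_\rho(\xi)=\rho^df_Y(\rho\xi)$. The symbol of $R_\rho$ is
$$F_\rho(u)=(2\pi\Omega)^d\sum_{l\in\mathbb Z^d}f_\rho(\Omega(u+2\pi l)).$$
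For $u\in[-\pi,\pi]^d$ we have $|u+2\pi l|\ge|u|$. Lemma 2 therefore gives, uniformly,
$$\log F_\rho(u)=-\rho|u|S+o(S). \tag{13}$$
Lemma 6 gives the expansion of the determinant.

*Lower bound on $Q$.* The domain grows, so $|y|^2/n\to G(1)>0$ in probability. Since $\|R_\rho\|_{op}\le e^{o(S)}$, we have $\log Q(\rho)\ge-o_p(S)$.

Next, take $\lfloor N/N'\rfloor^d$ disjoint subgrids as in Lemma 7. By Markov's inequality, with probability tending to one the conclusion of that lemma holds in at least half of them. There are at most $C\Omega$ values of $m$, and $\log N'=o(S)$. For one value of $m$, then,
$$\frac1n\sum_s|X_s(mh\eta)|^2\ge e^{-(1+\varepsilon)\rho_*|u_*|S-o(S)} .$$
The distance from $mh\eta$ to $2\pi\mathbb Z^d$ is at least $(1-\varepsilon-o(1))|u_*|$. By Lemma 6, simultaneously for all $\rho$ in a compact set,
$$\log Q(\rho)\ge\big((1-\varepsilon)\rho-(1+\varepsilon)\rho_*\big)|u_*|S-o(S).$$
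Since $\varepsilon$ is arbitrary and $|u_*|=\pi\sqrt d$, the lower bound follows.

*Upper bound on $Q$.* We have $Q(\rho)\le Q(\rho_*)\sup(F_{\rho_*}/F_\rho)$. By (13), it is enough to show that $\log Q(\rho_*)\le o_p(S)$. If $b=1$, this follows from $\mathbb EQ(1)=1$. Assume now that $b<1$, so that $\log n=\Omega^{b+o(1)}=o(\Omega)$.

The process $Z$ extends to an entire function on $\mathbb C^d$, with $\mathbb E|Z(x+ix')|^2=e^{2|x'|^2}$. Fix $\varepsilon\in(0,1/2)$ and put
$$x_0=(1-\varepsilon)\sqrt{\kappa'\ell/2}.$$
By the mean value inequality on unit polydiscs, the supremum of $|Z(x+ix')|$ over $x$ in a unit cube and $|x'|\le x_0$ has sub-Gaussian norm at most $e^{(1+o(1))x_0^2}$. Take a union bound over the cubes. With probability tending to one,
$$|Z(x+ix')|\le e^{(1+o(1))x_0^2}\sqrt{\log(n+|x|)}\qquad\text{for all }x\in\mathbb R^d,\ |x'|\le x_0 .$$

Since $(\kappa'+b)/2=\omega$, the right side is at most $\Omega^{\omega-\varepsilon'}\sqrt{\log(n+|x|)/\log n}$ for some $\varepsilon'>0$. As $1/\omega<2$, Lemma 5 gives on the same set
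$$|Y(x+ix')|\le(n+|x|)^{\Omega/\log n}.$$

Let $\psi$ be the indicator of $[-n,n]^d$ convolved with the standard Gaussian density. It is entire and satisfies $|\psi(x+ix')|\le e^{|x'|^2/2}\psi(x)$. On the grid, $|1-\psi|\le e^{-cn^2}$. It follows that $\int|(\psi Y)(x+ix')|dx\le e^{4\Omega}$ for $|x'|\le x_0$. Shifting the contour in the direction $-\xi$ gives
$$|\widehat{\psi Y}(\xi)|\le e^{4\Omega-x_0|\xi|}.$$

Let $y'$ be the vector of grid values of the part of $\psi Y$ with frequencies $|\xi|\le C_0\Omega$. The entries of $y-y'$ are at most $e^{-C_0x_0\Omega+o(S)}$, while $\|R_{\rho_*}^{-1}\|_{op}\le e^{CS}$ by (13). For a large constant $C_0$, independent of $\varepsilon$, we get $(y-y')^\top R_{\rho_*}^{-1}(y-y')\le1$.

Finally, by the Cauchy–Schwarz inequality in the frequency domain and Lemma 2,
$$y'^\top R_{\rho_*}^{-1}y'\le C\int_{|\xi|\le C_0\Omega}\frac{|\widehat{\psi Y}|^2}{f_{\rho_*}}\le\sup_{|\xi|\le C_0\Omega}e^{|\xi|(\sqrt{2\kappa'\ell}-2x_0)+o(S)}\le e^{C\varepsilon S}$$
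for large $n$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 3.** Let $V=y^\top R^{-1}y$. Part (i) is Theorem 1 with $B=I$.

For (ii), we have $T'=\tau T+\text{constant}$. The mean derivative of $V$ in the direction $g$ is therefore
$$2\tau\sum_i\mathbb E[(R^{-1}y)_iy_i]\,g(s_i)=2\tau\sum_ig(s_i).$$
By (5) and (2), $\operatorname{Var}V\ge c\|\sum_i\delta_{s_i}\|_{-\alpha}^2\ge c\sum_vn_v^2$.

In (iii), sufficiency follows from (i). Conversely, suppose that $\hat\sigma^2$ is consistent and that $n_*/n\not\to0$. After translating the designs and passing to a subsequence, $n^{-1}\sum\delta_{s_i}$ converges vaguely to a nonzero finite measure $\Pi_0$. By Theorem 1, $V/n$ is bounded in $L^4$, so $V/n\to1$ in $L^2$. The Cameron–Martin formula and the Cauchy–Schwarz inequality then give
$$\mathbb EV(Z+g)/n\to1\qquad\text{for all }g\in C_c^\infty(\mathbb R^d,\mathbb R^r). \tag{14}$$

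We now compute this limit in another way. Let $c_m(t)$ be the Hermite coefficients of $T(\cdot+t)$, and let
$$\Gamma(t)=\sum_m|m|c_m(t)^2=\mathbb E|\nabla T(Z(0)+t)|^2 .$$
Write $(\cdot,\cdot)_k$ for the bilinear form on measures defined by a covariance $k$. By Mehler's formula,
$$\mathcal K_g[\beta]:=\mathbb E\langle\beta,T(Z+g)\rangle^2=\sum_m\big(c_m(g)\beta,\,c_m(g)\beta\big)_{k_Z^{|m|}} .$$
By Condition 2, every $C^j$ norm of $c_m(g(\cdot))$ decays faster than any power of $|m|$. By Lemma 4, the series converges in norm as a series of quadratic forms on $H^{-\alpha}$. The term $m=0$ is bounded and of rank one, because $c_0(g)\in C_c^\infty$.

Write $\approx$ for equality modulo compact quadratic forms, and let $f_\infty=\lim|\xi|^{2\alpha}f_Z(\xi)$. Let $\phi\in C_c^\infty$. Multiplication by $\phi$ is compact from $H^{-\alpha}$ to $H^{-\alpha-1}$. Followed by a bounded Fourier multiplier that vanishes at infinity, it is therefore compact on $H^{-\alpha}$. Also, the commutator of $\phi$ with the multiplier $(1+|\xi|^2)^{-\alpha}$ has order $-2\alpha-1$. With Lemma 4, these facts give, for $j\ge1$,
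$$(\beta,\phi\beta)_{k_Z^j}\approx jf_\infty\langle\beta,\phi\beta\rangle_{-\alpha},\qquad(\phi\beta,\phi\beta)_{k_Z^j}\approx jf_\infty\langle\beta,\phi^2\beta\rangle_{-\alpha}.$$
Apply this with $\phi=c_m(g)-c_m(0)$ and sum over $m$. Since $f_Y/f_Z\to\Gamma(0)$ at infinity,
$$\mathcal K_g[\beta]-\mathcal K_0[\beta]\approx(\beta,\phi_g\beta)_{k_Y},\qquad\phi_g=\Gamma(g)/\Gamma(0)-1 .$$

Take traces, relative to $(\cdot,\cdot)_{k_Y}$, over the $n$-dimensional space of measures carried by the locations. The traces of $\mathcal K_g$ and $\mathcal K_0$ are $\mathbb EV(Z+g)$ and $n$. The space is invariant under multiplication by $\phi_g$, so the right side has trace $\sum_i\phi_g(s_i)$. A fixed compact form has trace $o(n)$, uniformly over $n$-dimensional subspaces.

By (14), $\int\phi_g\,d\Pi_0=0$ for every $g$. Let $g$ tend boundedly to $t$ times the indicator of an open ball of positive $\Pi_0$-measure. We obtain $\Gamma(t)=\Gamma(0)$ for all $t$. Completeness of the Gaussian location family makes $|\nabla T|$ constant, a contradiction. ∎

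**Proof of Theorem 4.** (i) By Lemma 5, $T(W)$ and $T'(W)$ have moments of all orders. The covariance matrix of $(Z(s_i))_i$ has norm at most $C\Omega^d$, and $\|R^{-1}\|_{op}\le e^{CS}$. By (5) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\hat\sigma^2\le n^{-2}e^{CS}\,\mathbb E\big[|y|^2\max_iT'(Z(s_i))^2\big]\le Cn^{-1/2}e^{CS}\to0 .$$

(ii) Let $\lambda_i$ be the eigenvalues of $R^{-1/2}R_{\rho_*}R^{-1/2}$. Let $\zeta_i$ be the coordinates of $R^{-1/2}y$ in an orthonormal eigenbasis, so that $\mathbb E\zeta_i^2=1$. Apply Lemma 6 to $R$ and to $R_{\rho_*}+e^{-2\varepsilon S}R$. Since $\rho_*>1$, for large $n$,
$$\frac1n\sum_i\log(1+\lambda_ie^{2\varepsilon S})=S\,\overline{(2\varepsilon-(\rho_*-1)|u|)_+}+o(S)\le C\varepsilon^{d+1}S .$$
Hence at most $C\varepsilon^dn$ of the $\lambda_i$ exceed $e^{-\varepsilon S}$. Now
$$\hat\sigma^2\le\frac1n\sum_{\lambda_i>e^{-\varepsilon S}}\zeta_i^2+e^{-\varepsilon S}Q(\rho_*).$$
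The first term has mean at most $C\varepsilon^d$. The second tends to zero in probability by Theorem 2. Let $\varepsilon\to0$. ∎

**Proof of Lemma 3.** Let $f$ be the spectral density of $k=k_{\rho,\nu}$. The $c_m$ decay faster than any power. Lemma 4 therefore gives, for each $j\ge0$ and uniformly over the box,
$$\sum_m|m|^jc_m^2f^{*|m|}\asymp f .$$
For $j\le3$ we have $|\partial_\rho^jf|\le Cf$, and hence $|\partial_\rho^jf^{*l}|\le Cl^jf^{*l}$. This proves the bounds for $\rho$. Those involving $\sigma^2$ follow at once.

For $\nu$, we have $|\partial_\nu f|\le Cf\log(2+|\xi|)$. Let $\delta\le1$ be a lower bound on the distances between locations, and let $\beta$ be carried by the locations. Split $\int|\hat\beta|^2|\partial_\nu f|$ at $|\xi|=(n/\delta)^{C_0}$. For large $C_0$, the inequality $|\hat\beta|^2\le n\sum\beta_i^2$ and (4) bound the outer part by $C\int|\hat\beta|^2f$.

Thus $\pm\partial_\nu k\le C\log(n/\delta)\,k$ in the order of symmetric matrices on the locations. By Schur's product theorem and the first display,
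$$\pm\partial_\nu G(k)\le C\log(n/\delta)\,kG'(k)\le C\log(n/\delta)\,G(k).\qquad∎$$

**Proof of Theorem 5.** Integrating Condition 5 along segments gives
$$R_\theta\le e^{C\Lambda_n|\theta-\theta'|}R_{\theta'} .$$
There is therefore a deterministic family of at most $Cn^{2p}$ matrices such that, for each $\theta$, one of them satisfies $e^{-2/n}\tilde R\le R_\theta\le\tilde R$. With $\mathcal L(\tilde R)=\log\det\tilde R+y^\top\tilde R^{-1}y$, we then have $nL_\theta\ge\mathcal L(\tilde R)-2$.

Fix $\tilde R$ in this family. Let $e^{x_i}$ be the eigenvalues of $R^{1/2}\tilde R^{-1}R^{1/2}$, and let $\zeta_i$ be the coordinates of $R^{-1/2}y$ in an orthonormal eigenbasis. We have $|x_i|\le\Lambda:=C\Lambda_n$, with $\Lambda\ge1$. The inequality $e^t-1\ge t+t^2/(2+|t|)$ gives
$$\mathcal L(\tilde R)-\mathcal L(R)=\sum_i\big((e^{x_i}-1)\zeta_i^2-x_i\big)\ge\frac{|x|^2}{3\Lambda}+\sum_i\Big(x_i+\frac{x_i^2}{3\Lambda}\Big)(\zeta_i^2-1).$$

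By Theorem 1, the last sum has $L^q$ norm at most $C_q\sqrt{n_*}|x|$. Take $q$ large and use a union bound. With probability tending to one, this sum is at most $n^{\varepsilon/4}\sqrt{n_*}|x|$ in absolute value, for every matrix of the family.

For the matrix associated with $\hat\theta$, the inequality $L_{\hat\theta}\le L_{\theta_0}$ then gives
$$\frac{|x|^2}{3\Lambda}\le2+n^{\varepsilon/4}\sqrt{n_*}\,|x| .$$
Since $\Delta_n(\hat\theta)^{1/2}\le|x|+2/\sqrt n$ and $\Lambda=n^{o(1)}$, the theorem follows. ∎

**Proof of Corollary 1.** Let $\lambda_i'$ be the eigenvalues of $(R'_{\theta_0})^{-1}R'_\theta$. By interlacing, $\sum\log^2\lambda_i'\le\Delta_n(\theta)$. By Lemma 1 and (4), $R'_{\theta_0}\ge cI$. Thus $\lambda_i'\le C$ and $|\lambda'_i-1|\le C|\log\lambda_i'|$. Hence
$$\|R'_{\hat\theta}-R'_{\theta_0}\|_F^2\le C\Delta_n(\hat\theta)=o_p(n'),$$
and the identifiability assumption applies. ∎

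**Proof of Theorem 6.** Since $\Lambda_n$ is bounded, $cR\le R_\theta\le CR$. The difference $L_\theta-L_{\theta_0}$ and its derivatives up to order three thus have the form $a+y^\top Ay/n$, with $|a|$ and $\|R^{1/2}AR^{1/2}\|_{op}$ bounded. Each is bounded uniformly in $\theta$ by $C(1+y^\top R^{-1}y/n)=O_p(1)$. At a fixed $\theta$, each differs from its mean by $O_p(n_{\rm eff}^{-1/2})$, by Theorem 1.

A finite net shows that $L_\theta-L_{\theta_0}$ is uniformly within $o_p(1)$ of its mean. This mean is at least $c\Delta_n(\theta)/n$, so $\hat\theta$ is consistent.

We have $\mathbb E\nabla L_{\theta_0}=0$ and $\mathbb E\nabla^2L_{\theta_0}=M$. Expanding the equation $\nabla L_{\hat\theta}=0$ gives
$$\hat\theta-\theta_0=-(M+o_p(1))^{-1}\nabla L_{\theta_0},$$
which proves the rate. Under (1), apply Theorem 1(ii) to linear combinations of the components of $\nabla L_{\theta_0}$, along subsequences on which $M$ and $\Sigma$ converge. The Cramér–Wold theorem concludes the proof. ∎

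**Proof of Theorem 7.** After optimization over $\sigma^2$, the estimator $\hat\rho$ minimizes $\log Q(\rho)+n^{-1}\log\det R_\rho$. By Theorem 2, this criterion divided by $S$ converges uniformly in probability to
$$\pi\sqrt d\,(\rho-\rho_*)_+-\mu_d\rho .$$
Since $0<\mu_d<\pi\sqrt d$, the limit is strictly decreasing before $\rho_*$ and strictly increasing after it. Its unique minimizer on $[\rho_-,\rho_+]$ is $\min(\rho_+,\rho_*)$, which equals $1$ exactly when $b=1$. ∎

## References

[1] F. Bachoc (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125.

[2] F. Bachoc, J. Betancourt, R. Furrer and T. Klein (2020). Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes. *Electron. J. Stat.* 14, 1962–2008.

[3] M. Bevilacqua and H. Araya (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

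[4] Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

[5] G. Chan and A. Wood (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. *Ann. Statist.* 32.

[6] S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

[7] U. Frisch and R. Morf (1981). Intermittency in nonlinear dynamics and singularities at complex times. *Phys. Rev. A* 23.

[8] U. Grenander and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press. (The determinant formula of Lemma 6 is a version of Szegő's limit theorem for a varying symbol.)

[9] L. Giraitis and M. Taqqu (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. *Ann. Statist.* 27.

[10] Yu. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

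[11] T. Karvonen (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA J. Uncertain. Quantif.* 11.

[12] T. Karvonen, G. Wynne, F. Tronarp, C. Oates and S. Särkkä (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.* 8.

[13] M. Korte-Stapff, T. Karvonen and É. Moulines (2025). Smoothness estimation for Whittle–Matérn processes on closed Riemannian manifolds. *Stochastic Process. Appl.*

[14] K. Mardia and R. Marshall (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* 71.

[15] G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

[16] A. Simas and J. Wallin (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

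[17] M. Stein (1999). *Interpolation of Spatial Data*. Springer.

[18] H. Triebel (1992). *Theory of Function Spaces II*. Birkhäuser.

[19] W. Xu and M. Stein (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5.

[20] H. Zhang (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.
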